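# LSH Forest: Exact Exponents for Bit Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

LSH Forest answers near neighbor queries in the Hamming space by descending several trees that split on one coordinate at a time. Andoni, Razenshteyn and Shekel Nosatzki showed that, with $k$ *pivots* in each node, it achieves the exponent $\frac{1+O(1/k)}{c\ln 4}+O(1/c^2)$ for approximation $c>2$. We determine how far this can be improved, for every fixed $c>1$, by trees in which a query follows one path and each node stores only points of its own cell.

With uniformly random coordinates and $n^{o(1)}$ pivots per node, the best worst-case exponent is exactly $\min\{1,\log_2\frac{2c-1}{2c-2}\}$. For $c\le 2.7$, no pivot rule can therefore match the exponent $1/c$ of plain LSH. With data-dependent coordinates, the best exponent is given by an explicit one-variable formula. It is always below $1/c$ and always above the exponent $\log_2\frac{2c}{2c-1}$ of a random dataset, so random data is not the hardest case. Finally, if the number of pivots examined may be a succinctly described function of the query, the best exponent of the expected work is exactly $\log_2\frac{2c}{2c-1}$.

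Each lower bound is matched by a data structure with polynomial preprocessing time. The first two need only one pivot per node.

## 1 Introduction

**Near neighbor search.** In the $(c,r)$-approximate near neighbor problem (ANN), we preprocess $n$ points of $\{0,1\}^d$. When a query lies within distance $r$ of some data point, we must find a data point within distance $cr$ of it. Hashing-based solutions are compared by their exponent $\rho$: they use about $n^\rho$ time per query and $n^{1+\rho}$ space. Bit Sampling, which hashes a point to a few random coordinates, has $\rho=1/c$ [IM98], and this is optimal for data-independent LSH [OWZ14]. General data-dependent hashing reaches $\rho=1/(2c-1)$ [AR15, AR16], with much more complicated partitions.

**LSH Forest with pivots.** LSH Forest [BCG05] keeps the simplest possible partitions: each of its trees is a trie on randomly ordered coordinates. Andoni, Razenshteyn and Shekel Nosatzki [ARS17] add to each node $k$ well-separated points near the mean of the node's data. A query is compared with these pivots on its way down. For $c>2$ they prove

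$$\rho\le\frac1{c\ln4}\left(1+O\left(\frac1k\right)\right)+O\left(\frac1{c^2}\right).\tag{1.1}$$

To first order in $1/c$, this is what Bit Sampling achieves on a random dataset, namely

$$\rho_{\rm rand}(c)=\log_2\frac{2c}{2c-1}.$$

They accordingly interpret their algorithm as a reduction from the worst case to the random case.

The bound (1.1) gives no concrete exponent at a given approximation, such as $c=2$. It also leaves open whether the reduction can be made exact by better pivots, or by better coordinates. We answer both questions.

### 1.1 Our results

Define

$$\rho_{\rm unif}(c)=\min\left\{1,\ \log_2\frac{2c-1}{2c-2}\right\},$$

and let $\rho_{\rm adapt}(c)$ be the least $\rho\in(0,1)$ such that

$$F_c(\rho,w):=w^{1-\rho}+\frac{c-1}{c-1+2w}\,(1-w)^{1-\rho}\ \ge\ 1\qquad\text{for all }w\in(0,1).\tag{1.2}$$

**Theorem 1.1 (informal).** *Fix $c>1$. Consider forests of trees that split on single coordinates, in which a query follows one path per tree and each node stores only points of its own cell. The optimal worst-case exponent is:*

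- *$\rho_{\rm unif}(c)$, if the coordinates are uniformly random and each node has $n^{o(1)}$ arbitrary pivots;*
- *$\rho_{\rm adapt}(c)$, if the coordinates are arbitrary and each node has $n^{o(1)}$ arbitrary pivots;*
- *$\rho_{\rm rand}(c)$ for the expected work, if the coordinates are arbitrary, the depth is $n^{o(1)}$, and the number of pivots examined at a node is a function of the query described by $n^{o(1)}$ bits.*

*Moreover, $\rho_{\rm rand}(c)<\rho_{\rm adapt}(c)<1/c$.*

The formal statements are Theorem 4.1 (lower bounds), Theorem 5.1 (upper bounds) and Proposition 2.4. The lower bounds hold in dimension $O(\log n)$ and allow unlimited preprocessing. The upper bounds hold in every dimension, up to factors polynomial in $d$. Here are some approximate values.

| | $c=1.5$ | $c=2$ | $c=3$ |
|---|---|---|---|
| Bit Sampling LSH, $1/c$ | 0.667 | 0.500 | 0.333 |
| $\rho_{\rm unif}$ | 1 | 0.585 | 0.322 |
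| $\rho_{\rm adapt}$ | 0.592 | 0.419 | 0.264 |
| $\rho_{\rm rand}$ | 0.585 | 0.415 | 0.263 |

**Discussion of the lower bounds.** The first item is the limit of the algorithm of [ARS17] under any pivot rule. For large $c$,

$$\rho_{\rm unif}(c)=\frac1{\ln4}\left(\frac1c+\frac3{4c^2}\right)+O(c^{-3}),\qquad \rho_{\rm rand}(c)=\frac1{\ln4}\left(\frac1c+\frac1{4c^2}\right)+O(c^{-3}).$$

So the loss of order $1/c^2$ against the random case is real, and we know its constant. For small $c$ the loss is severe. The product $c\,\rho_{\rm unif}(c)$ decreases for $c\ge3/2$ and still exceeds 1 at $c=2.7$. Hence for $1<c\le2.7$ the trie with pivots is polynomially worse than plain LSH. For $c\le3/2$ it needs $n^{1-o(1)}$ trees.

The second item shows that choosing coordinates carefully recovers most of this loss, but never all of it. For general hashing, the random instance is the hardest one [AR15, AR16]. For coordinate trees with pivots it is not: a dataset with slightly biased bits and one-sided noise is polynomially harder.

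**Discussion of the algorithms.** The third item is an exact worst-case-to-random-case reduction for Bit Sampling. It uses one new ingredient. The query carries a *budget* of comparisons, which it stakes on fair bets about the random choices made by the tree.

Removing the $O(1/k)$ term from (1.1) is easy on its own: keep a random one of the $k$ pivots. The substance of our upper bounds is that they are exact for each $c$. They find the pivots by linear programming, and we make no claim about their practical speed. We also do not determine the exponent of the particular nearest-to-the-mean rule of [ARS17], beyond the lower bound $\rho_{\rm unif}(c)$.

### 1.2 Related work

Andoni and Beaglehole [AB22] choose the coordinate at each node of an LSH Forest by solving a zero-sum game against the query. They obtain good performance on structured data, and a worst-case exponent that approaches $1/c$ as the number of random pivots grows. Their trees are covered by our second lower bound. We borrow their idea of a game at each node, in which the query's best response is easy to compute. We enlarge the game with moves that choose pivots, reweight points and place bets. Our potential function is a weighted form of the one in [ARS17, Lemma 3.1].

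Dubiner [Dub08] and Davoodi et al. [DCY+19] study coordinate forests when data and queries come from a *given* product distribution, and prove both upper and lower bounds. Our Lemma 3.2 is an induction over the tree of the kind Dubiner uses, adapted to pivots. What we add is to identify the hardest product distributions for a given $c$, and to prove that no other dataset is harder. Bazzani and Dasgupta [BD26] give recent bounds for $k$-d trees on i.i.d. data. The use of hypercontractivity in Section 4.2 follows earlier ANN lower bounds, such as [AR16, ALRW17].

## 2 Preliminaries

We write $\|\cdot\|$ for the Hamming norm. The approximation $c>1$ is fixed, $r$ is a positive integer, and $n$ is large. Note that $\log_2 n\le d$.

**Definition 2.1.** A randomized data structure *solves $(c,r)$-ANN* on $P\subseteq\{0,1\}^d$ if, for every $q$ within distance $r$ of $P$, it returns a point of $P$ within distance $cr$ of $q$ with probability at least $0.9$.

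**Definition 2.2.** In a *coordinate tree*, each node $v$ has a subcube $C_v$ and a nonempty set $S_v=P\cap C_v$. The subcube of the root is $\{0,1\}^d$. An internal node splits on a free coordinate of $C_v$, and its children are the halves that contain data points. A tree *with $k$ pivots* stores at most $k$ points of $S_v$ in each node $v$. A query $q$ visits the nodes with $q\in C_v$ and is compared with their pivots.

A random coordinate tree is *uniform* if it is grown until $|S_v|=1$ and each split is uniform among the free coordinates, given the path to the node. It is *compressed uniform* if each split is instead uniform among the coordinates that are not constant on $S_v$.

Uniform trees include both versions in [ARS17]: one random permutation per tree, or independent choices at the nodes. Trees in a forest may be dependent, and pivots may be chosen after all splits are known. A forest can return only a point that it has compared with the query.

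**Definition 2.3.** A *budgeted tree* is a coordinate tree that may also have idle nodes, whose single child has the same subcube. Each node stores $S_v$ in some order, together with a *budget function* $b_v:\{0,1\}^d\to\{0,1,2,\dots\}$. A query $q$ visiting $v$ is compared with the first $b_v(q)$ points. The *work* on $q$ is the sum of $1+b_v(q)$ over the visited nodes. We measure it on all queries, whether or not they have a near neighbor.

**Bit laws.** A *bit law* $\pi=(\pi_{ab})$ is the joint distribution of two bits $(X,Y)$, thought of as a coordinate of the near neighbor and of the query. Let $x_b=\Pr[X=b]$ and $y_b=\Pr[Y=b]$, and put

$$\delta=\pi_{01}+\pi_{10},\qquad D=x_0y_1+x_1y_0,\qquad G_\rho(\pi)=\sum_b\pi_{bb}\,x_b^{-\rho}.$$

Thus $\delta$ is the probability that $Y$ differs from $X$, and $D$ is the probability that $Y$ differs from an independent copy of $X$. Terms with $\pi_{bb}=0$ are omitted from such sums. A direct calculation gives

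$$\pi_{bb}=x_by_b+(D-\delta)/2,\tag{2.1}$$

$$D=2w(1-w)+(1-2w)(\pi_{01}-\pi_{10}),\qquad\text{where }w=x_1.\tag{2.2}$$

**Proposition 2.4.** *For every $c>1$ we have $\rho_{\rm rand}(c)<\rho_{\rm adapt}(c)<1/c$. For $1<c'<c$ we have $\rho_{\rm adapt}(c')\le\frac{c-1}{c'-1}\,\rho_{\rm adapt}(c)$.*

The proof is in Appendix B.

**Two standard tools.** Let $Z$ be a sum of independent $[0,1]$-valued variables. The Chernoff bound gives $\Pr[Z\ge R]\le2^{-R}$ for $R\ge6\,\mathrm E Z$.

Let $T_\sigma$ be the noise operator that flips each bit with probability $(1-\sigma)/2$. Hypercontractivity [Bon70] states that $\|T_\sigma g\|_\alpha\le\|g\|_\beta$ under the uniform measure, whenever $\alpha,\beta\ge1$ and $\beta-1\ge\sigma^2(\alpha-1)$.

## 3 A generic lower bound for trees with pivots

Bit laws $\pi^1,\dots,\pi^d$ define a *planted instance*. The $n$ data points are independent, with independent coordinates, and coordinate $i$ has the $X$-marginal of $\pi^i$. To draw a query, choose $p^*\in P$ uniformly. Then draw each $q_i$ independently from the law of $Y$ given $X=p_i^*$ under $\pi^i$.

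The query is *valid* if $\|q-p^*\|\le r$ and all other data points are farther than $cr$ from $q$. Let $x(C)$ be the probability that a random data point lies in the subcube $C$. Let $\bar\delta$ and $\bar D$ be the averages of $\delta$ and $D$ over the coordinates.

**Lemma 3.1.** *Let $w,\gamma>0$ be constants. Suppose that all $X$-marginals lie in $[w,1-w]$ and that $\bar D\ge c(\bar\delta+3\gamma)$. Take $d=\lceil A\ln n\rceil$ for a large enough constant $A$, and $r=\lceil(\bar\delta+\gamma)d\rceil$. With probability $1-o(1)$, the $n$ data points are distinct and:*

1. *the planted query is valid with probability at least $0.9$;*
2. *every subcube $C$ has $|P\cap C|\le6n\,x(C)+4d$;*
3. *every subcube $C$ with $n\,x(C)\ge4d$ contains a data point.*

*Proof.* Two data points coincide with probability at most $(1-w)^d$. The distance from $q$ to $p^*$ is a sum of independent bits with mean $\bar\delta d$. Its distance to any other data point is such a sum with mean $\bar Dd\ge cr+\gamma d$. By Hoeffding's inequality, the query is invalid with probability at most $ne^{-2\gamma^2d}=o(1)$. Markov's inequality gives item 1. Items 2 and 3 fail for a given subcube with probability at most $2^{-4d}$ and $e^{-4d}$ respectively, and there are $3^d$ subcubes. ∎

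Call such a dataset *typical*. On a typical dataset, a forest that solves ANN must compare the planted query with $p^*$ with probability at least $0.81$.

**Lemma 3.2.** *Let $P$ be typical, let $0<\rho<1$ and $\kappa>0$, and put $K=k+4d/w$. Call a node $v$ large if $n\,x(C_v)\ge K$. Suppose that a random coordinate tree has the following property: given the path to any large internal node, its splitting coordinate $i$ satisfies $\mathrm E\,G_\rho(\pi^i)\le1-\kappa$. Then, for any choice of $k$ pivots per node, the tree compares the planted query with $p^*$ with probability at most*

$$\frac7{w\kappa}\left(\frac Kn\right)^\rho.$$

*Proof.* We may assume that the root is large, since otherwise the bound exceeds 1. Let $V$ consist of the root and the children of large nodes. Every $v\in V$ has $x(C_v)\ge wK/n$.

Suppose that the tree compares $q$ with $p^*$. Then some $v\in V$ has $q\in C_v$, and either $p^*$ is a pivot of $v$, or $v$ is not large and $p^*\in S_v$. By item 2 of Lemma 3.1, each $v\in V$ accounts in this way for at most $7K$ choices of $p^*$.

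Given $p^*\in C_v$, the probability that $q\in C_v$ is $\prod\pi^i_{bb}/x^i_b$. Here the product is over the constraints "coordinate $i$ equals $b$" that define $C_v$. Define $\tau(v)=\prod\pi^i_{bb}(x^i_b)^{-\rho}$ over the same constraints. The contribution of $v$ to the success probability is at most

$$\frac{7K}n\prod\frac{\pi^i_{bb}}{x^i_b}\ \le\ 7\left(\frac Kn\right)^\rho\left(\frac{x(C_v)}w\right)^{1-\rho}\prod\frac{\pi^i_{bb}}{x^i_b}\ \le\ \frac7w\left(\frac Kn\right)^\rho\tau(v).$$

If $v$ splits on $i$, the values of $\tau$ at its children sum to at most $\tau(v)G_\rho(\pi^i)$. By induction, the expected sum of $\tau$ over the nodes of $V$ at depth $j$ is at most $(1-\kappa)^j$. Summing over $j$ completes the proof. ∎

## 4 The hard instances

**Theorem 4.1.** *Fix $c>1$ and $\rho>0$. In each of the following cases, for all large $n$, there are $d=O(\log n)$, a radius $r$, and an $n$-point dataset with the stated property. The constants depend on $c$ and $\rho$.*

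*(a) If $\rho<\rho_{\rm unif}(c)$: for every $k$, any forest of uniform or compressed uniform trees with $k$ pivots that solves $(c,r)$-ANN has $\Omega\big((n/(k+\log n))^\rho\big)$ trees.*

*(b) If $\rho<\rho_{\rm adapt}(c)$: the same holds for any forest of coordinate trees with $k$ pivots.*

*(c) If $\rho<\rho_{\rm rand}(c)$, and a family $\mathcal B$ of at most $2^\ell$ budget functions is fixed before the dataset: any forest of budgeted trees of depth at most $h\ge1$, with budgets in $\mathcal B$, that solves $(c,r)$-ANN has expected work*

$$\Omega\left(\frac{n^\rho}{h(\ell+\log n)\log n}\right)$$

*on a uniformly random query.*

### 4.1 Construction

We use three planted instances, with parameters fixed in the analysis.

(a) There are two kinds of coordinates. On $\lceil\beta d\rceil$ *noisy* coordinates, where $\beta=1/(2c-1)$, we have $\Pr[X=1]=w$ for a small constant $w$, and $Y=1$ always. On the remaining *clean* coordinates, $X$ is uniform and $Y=X$.

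(b) All coordinates have the same law, determined by $w\in(0,1)$ and $\tilde c>c$:
$$x_1=w,\qquad\pi_{10}=0,\qquad\pi_{01}=\frac{2w(1-w)}{\tilde c-1+2w}.$$

(c) All coordinates have uniform $X$, and $Y$ is $X$ flipped with probability $\delta=1-2^{-\rho}$.

#### 4.1.1 Intuition

In (a), the noise moves the query away from all data points almost equally. The data points then need to be only about $(c-1)r$ apart, rather than $cr$, and so they are harder to separate.

A tree that chooses its coordinates would avoid the noisy ones, so instance (b) makes all coordinates alike. For $w<1/2$, noise that only creates ones makes the query denser than the data, which again pushes it away from every data point. Near $w=1/2$, the bias helps the adversary to first order, while it affects the entropy of a split only to second order.

### 4.2 Analysis

*Proof of Theorem 4.1(a).* A clean coordinate has $\delta=0$, $D=1/2$ and $G_\rho=2^\rho$. A noisy one has $\delta=D=1-w$ and $G_\rho=w^{1-\rho}$. Since $(1-\beta)/2=(c-1)\beta$, we get

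$$\bar D-c\bar\delta=(c-1)\beta w-O(1/d),$$

so Lemma 3.1 applies.

We have $\rho<1$, and $(1-\beta)2^\rho<1$ because $1-\beta=\frac{2c-2}{2c-1}$. We can therefore fix $w\le 1/2$ and $\kappa>0$ such that

$$(1-\beta)2^\rho+\beta w^{1-\rho}\le1-2\kappa.$$

A large node has depth at most $(\ln n)/w$. If $A$ is large enough, the fraction of noisy coordinates among its free coordinates is as close to $\beta$ as we wish. The average of $G_\rho$ over the free coordinates is then at most $1-\kappa$.

By item 3 of Lemma 3.1, no free coordinate is constant on the data of a large node. So the same holds for compressed trees. Now apply Lemma 3.2 and a union bound over the trees. ∎

*Proof of Theorem 4.1(b).* By the definition of $\rho_{\rm adapt}$, some $w$ has $F_c(\rho,w)<1$. By continuity, $F_{\tilde c}(\rho,w)<1$ for some $\tilde c>c$. The law in (b) is well defined, since $\pi_{01}<1-w$. By (2.2) it has $D=\tilde c\delta>c\delta$, so Lemma 3.1 applies with $\min\{w,1-w\}$ in place of $w$. Moreover,

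$$G_\rho(\pi)=w^{1-\rho}+(1-w-\pi_{01})(1-w)^{-\rho}=F_{\tilde c}(\rho,w)<1.$$

Hence Lemma 3.2 applies however the coordinates are chosen, and a union bound over the trees finishes the proof. ∎

*Proof of Theorem 4.1(c).* Here $D=1/2$ and $\delta<1/(2c)$, so Lemma 3.1 applies. Put $\sigma=1-2\delta$, $\alpha=1/(1-\rho)$ and $K=\ell+4d$. We have $1-\rho=\log_2(1+\sigma)\ge\sigma\ge\sigma\rho$, and therefore $1/\rho-1\ge\sigma^2(\alpha-1)$.

Fix a subcube $C$ of codimension $j$, a function $b\in\mathcal B$, and a power of two $a\le n$. Let $Q=\{q\in C:b(q)\ge a\}$, and assume that it is nonempty. Let $f$ equal $T_\sigma\mathbf 1_Q$ on $C$, with the noise acting on the free coordinates, and equal $0$ elsewhere. For $p\in C$,

$$\Pr[q\in Q\mid p^*=p]=(1-\delta)^jf(p)=2^{-j\rho}f(p).$$

Hypercontractivity inside $C$ gives $\mathrm E f^\alpha\le2^{-j}(|Q|/|C|)^{\alpha\rho}$, where the expectation is over the whole cube.

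Let $\theta=(n\,\mathrm Ef^\alpha/a)^{1/\alpha}$. Since $(f-\theta)_+\le f^\alpha\theta^{1-\alpha}$, the sum $\sum_{p\in P}(f(p)-\theta)_+$ has mean at most $a\theta$. It is thus at most $6a\theta+K$, except with probability $2^{-K}$. By a union bound, some typical dataset satisfies this for all triples $(C,b,a)$. For this dataset, every $B\subseteq P\cap C$ with $|B|\le a$ has $\sum_{p\in B}f(p)\le7a\theta+K$. Hence

$$\begin{aligned}\Pr[p^*\in B,\ q\in Q]&\le7n^{-\rho}\,2^{-j}\left(\frac{a|Q|}{|C|}\right)^\rho+\frac Kn2^{-j\rho}\\&\le7n^{-\rho}\left(2^{-j}+\frac{a|Q|}{2^d}\right)+\frac Kn2^{-j\rho},\end{aligned}\tag{4.1}$$

where the second step uses $z^\rho\le1+z$.

Consider one tree, and let $W\ge1$ be its average work on a uniform query. At a node $v$, the points in positions $a,\dots,2a-1$ are compared only with queries that have $b_v(q)\ge a$. So the success probability is at most the sum of (4.1) over all $v$ and $a$.

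The terms in parentheses sum to $O(W\log n)$. Each level of the tree has at most $n$ nodes, whose subcubes are disjoint. By concavity, $2^{-j\rho}$ sums to at most $n^{1-\rho}$ over a level. The tree therefore succeeds with probability $O(hK\log n)\cdot Wn^{-\rho}$. Summing over the trees and taking expectations gives the claim. ∎

## 5 Matching algorithms

**Theorem 5.1.** *Fix $c>1$. For all large $n$, all $d$ and $r$, and every $n$-point $P\subseteq\{0,1\}^d$, each of the following forests can be built in time polynomial in $n$ and $d$ so that it solves $(c,r)$-ANN:*

*(a) $O(n^{\rho_{\rm unif}(c)}\log n)$ uniform trees with one pivot per node;*

*(b) $O(n^{\rho_{\rm adapt}(c)}\log n)$ coordinate trees with one pivot per node;*

*(c) $n^{\rho_{\rm rand}(c)}d^{O(1)}$ budgeted trees of depth $d^{O(1)}$, each with expected work $d^{O(1)}$ on every query. The budgets come from a family of $2^{d^{O(1)}}$ functions that does not depend on $P$.*

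*With $\rho$ the respective exponent, the space is $n^{1+\rho}d^{O(1)}$ and the query time is $n^\rho d^{O(1)}$, in expectation in case (c).*

No assumption is made on the number of points near the query. In case (a) with $c\le3/2$, a random pivot at the root succeeds with probability at least $1/n$, which suffices. From now on we assume $c>3/2$ in case (a).

### 5.1 Construction

Set

$$\varepsilon=\frac1{\lceil\ln n\rceil},\qquad c'=c-2\varepsilon,\qquad\Delta=\frac\varepsilon{2cd},\qquad t=\frac{\Delta^2}{64}.$$

Let $\rho_*$ be the exponent function of the case at hand, and choose a rational $\rho\in[\rho_*(c'),\rho_*(c')+\varepsilon]$. By the closed formulas and Proposition 2.4, $\rho\le\rho_*(c)+O(\varepsilon)<1$. Thus $n^\rho=O(n^{\rho_*(c)})$. Finally, put

$$\zeta=\rho t^2/2,\qquad H=\left\lceil\frac{\ln(2n)}{\ln(1+\zeta)}\right\rceil=d^{O(1)}.$$

A *state* is a subcube $C$ together with a positive probability vector $\nu$ on $S=P\cap C$. We start from the whole cube with uniform $\nu$. Let $s_{i,b}=\nu\{p:p_i=b\}$. A *near pair* is a pair $(p,q)\in S\times C$ with $\|p-q\|\le r$.

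A query carries a number $M$, initially 1. We will track the potential $(M\nu(p))^\rho$ of a near pair, and set it to zero if $p$ and $q$ are separated. There are five kinds of moves, each with a *gain* $g(p,q)$. Except for Stop, the gain is the expected factor by which the move multiplies the potential.

- **Stop$(p')$**, for $p'\in S$. Make $p'$ the pivot and end this branch. The gain is $2(cr-\|p'-q\|)/(\varepsilon r)$. It is at most $2c/\varepsilon$, and it is positive only if $p'$ answers $q$.
- **Split$(i)$**, for a free coordinate $i$. Split on $i$ and renormalize $\nu$ in each child. The gain is $\mathbf 1[p_i=q_i]\,s_{i,p_i}^{-\rho}$.
- **RandomSplit.** Perform Split$(i)$ for a uniformly random free $i$.
- **Tilt$(i,b)$.** Multiply by $1+t$ the weights of the points with $p_i=b$, and renormalize. The gain is $\big((1+t\,\mathbf 1[p_i=b])/(1+ts_{i,b})\big)^\rho$.
- **Bet$(i,m_0,m_1)$.** This requires $s_{i,0},s_{i,1}\ge\Delta/2$, and $m_0,m_1$ must be multiples of $t$ in $[0,2/\Delta]$. With probability $t$, perform Split$(i)$ and have the query multiply $M$ by $m_{q_i}$. Otherwise keep the state and have the query multiply $M$ by $(1-tm_{q_i})/(1-t)$. The gain is
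$$t\,\mathbf 1[p_i=q_i]\left(\frac{m_{q_i}}{s_{i,q_i}}\right)^\rho+(1-t)\left(\frac{1-tm_{q_i}}{1-t}\right)^\rho.$$

Case (a) allows Stop and RandomSplit. Case (b) allows Stop, Split and Tilt. Case (c) allows Stop, Tilt and Bet.

**Algorithm 1: Building one tree**

```
function Build(state, j)          ▷ j is the number of moves made so far
    if j = H then return
    if |S| = 1 then play Stop and return
    find a distribution on the allowed moves under which
        every near pair has expected gain at least 1 + ζ
    sample a move from it and play it
    for each resulting state do Build(that state, j + 1)
```

In case (a) we are handed the trie, and RandomSplit follows its split. In case (b), a Tilt stays in the same node. In both cases, nodes that receive no pivot get an arbitrary one.

In case (c), every move creates a new level of the tree. A Stop creates a leaf whose list begins with $p'$ and whose budget is 1. Every other node lists its points by decreasing weight and has budget $\lceil M\rceil$.

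#### 5.1.1 Intuition

By the minimax theorem, it suffices to find a good move against each distribution on near pairs. If some data point is close to many of these queries, we make it a pivot. Otherwise the queries are about $c$ times farther from an independent data point than from their own near neighbor. Some coordinate must then have $D\gtrsim c\delta$.

This reduces the analysis to a single bit law, the same object that determined the lower bounds. Tilts correct any mismatch between $\nu$ and the distribution of the near neighbors, and bets exploit the marginal of the queries.

### 5.2 Analysis

We need three inequalities about one coordinate.

**Lemma 5.2.** *Let $\pi$ be a bit law and $c>1$.*

*(a) Suppose that $c>3/2$ and $\rho\ge\rho_{\rm unif}(c)$. For every distribution $(s_0,s_1)$ with $s_b>0$ whenever $x_b>0$,*
$$\sum_b\pi_{bb}s_b^{-\rho}\ge1+\frac{D-c\delta}{c-1}.$$

*(b) Suppose that all marginals are positive, $D=c\delta$, and $\rho\ge\rho_{\rm adapt}(c)$. Then $G_\rho(\pi)\ge1$.*

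*(c) Suppose that all marginals are positive, $D=c\delta$, and $\rho\ge\rho_{\rm rand}(c)$. Then there are $m_0,m_1\ge0$ with*
$$\sum_by_bm_b=1\qquad\text{and}\qquad\sum_b\pi_{bb}(m_b/x_b)^\rho\ge1.$$

The proof is in Appendix A.

**Lemma 5.3.** *For every state with $|S|\ge2$ and every distribution $\mu$ on its near pairs, some allowed move has $\mathrm E_\mu\,g\ge1+2\zeta$.*

*Proof.* Draw $(p,q)$ from $\mu$, and let $p'$ be an independent copy of $p$. If $\mathrm E\|p'-q\|\le(c-\varepsilon)r$, then some Stop has expected gain at least 2.

Otherwise, let $\delta_i$ and $D_i$ be the parameters of the bit law of $(p_i,q_i)$. Since $\sum_iD_i=\mathrm E\|p'-q\|$ and $\sum_i\delta_i\le r$, we have

$$\sum_i(D_i-c'\delta_i)\ge\varepsilon r\ge\varepsilon.\tag{5.1}$$

Coordinates fixed by $C$ contribute zero to this sum. In case (a), average Lemma 5.2(a), with $c'$ in place of $c$, over the free coordinates. RandomSplit then has expected gain at least $1+\varepsilon/(cd)\ge1+2\zeta$.

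In cases (b) and (c), take $i$ with $D_i-c'\delta_i\ge\varepsilon/d$. Let $\pi$ be its bit law, and drop the index $i$. Put $\eta=(D-c'\delta)/(2c')\ge\Delta$. Obtain $\pi'$ from $\pi$ by subtracting $\eta$ from both diagonal entries and adding $\eta$ to both off-diagonal entries.

This preserves the marginals and $D$, and changes $\delta$ to $D/c'$. By (2.1), the diagonal entries of $\pi'$ are $x_by_b+(D-D/c')/2\ge0$. So $\pi'$ is a bit law, and

$$x_b,y_b\ge\Delta,\qquad\pi_{bb}\ge(1+\Delta)\pi'_{bb}.\tag{5.2}$$

We use the inequalities $z^\rho\ge1+\rho\ln z$, and $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. If $x_b\ge s_b+2t$ for some $b$, then Tilt$(i,b)$ has expected gain at least

$$1+\rho\big(x_b(t-t^2)-ts_b\big)\ge1+\rho t^2=1+2\zeta.$$

Otherwise $|x_b-s_b|<2t$ for both $b$. Then $\Delta/2\le s_b\le(1+\Delta/32)x_b$.

In case (b), apply Lemma 5.2(b) to $\pi'$ and $c'$. By (5.2), Split$(i)$ has expected gain at least $(1+\Delta)/(1+\Delta/32)\ge1+\Delta/2\ge1+2\zeta$.

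In case (c), take $m_0,m_1$ from Lemma 5.2(c) for $\pi'$ and $c'$. They are at most $1/\Delta$. Round them up to multiples of $t$, so that Bet$(i,m_0,m_1)$ is allowed. As in case (b), the first term of its gain has expectation at least $t(1+\Delta/2)$.

For the second term, write $m=m_{q_i}$. We have $\mathrm E\,m\le1+t$ and $\mathrm E(1-m)^2\le1+(2/\Delta)\,\mathrm E\,m\le4/\Delta$. With $z=t(1-m)/(1-t)\ge-1/2$,

$$(1-t)\,\mathrm E(1+z)^\rho\ \ge\ 1-t-t^2-\frac{8t^2}\Delta\ =\ 1-t-t^2-\frac{t\Delta}8.$$

The total expected gain is at least $1+t(3\Delta/8-t)\ge1+t^2\ge1+2\zeta$. ∎

**Lemma 5.4.** *The distribution required by Algorithm 1 exists and can be found in time polynomial in $n$ and $d$.*

*Proof.* By Lemma 5.3 and the minimax theorem, some distribution gives every near pair expected gain at least $1+2\zeta$. Finding one is a linear program with one variable per move, and there are $n+d^{O(1)}$ moves.

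For fixed $p$, every gain is an affine function of $q$. The worst $q$ is therefore obtained from $p$ by flipping the most harmful free coordinates, at most $r$ of them. This is a separation oracle, so the ellipsoid method applies [GLS81].

Up to normalization, the weights are powers of $1+t$ with exponent at most $H$. Hence $d^{O(1)}$ bits of precision suffice to lose at most $\zeta$ in the value. ∎

*Proof of Theorem 5.1.* Fix $q$, and fix $p\in P$ with $\|p-q\|\le r$. Follow the branch of the construction that contains $p$, and let $Z_j$ be the potential after $j$ moves. Thus $Z_0=n^{-\rho}$. For a Stop, define $Z_{j+1}=Z_j\,g(p,q)$. Let $J$ be the first time at which one of the following holds:

1. $p$ and $q$ have been separated;
2. a Stop has been played;
3. $Z_j>1$;
4. $j=H$.

Before time $J$, every step multiplies the potential by at least $1+\zeta$ in expectation. This includes the forced Stop when $|S|=1$, whose gain is at least $2(c-1)/\varepsilon$. Therefore

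$$\mathrm E\left[(1+\zeta)^{-J}Z_J\right]\ge n^{-\rho}.\tag{5.3}$$

We classify the outcome by the first item of the list that applies.

- In outcome 1, $Z_J=0$.
- In outcome 2, $Z_J\le2c/\varepsilon$, and $Z_J\le0$ unless the pivot answers $q$.
- Outcome 3 occurs only in case (c), because $M=1$ in the other cases. Here $M\nu(p)>1$, so fewer than $M$ points have weight at least $\nu(p)$. The query is thus compared with $p$. One Tilt or Bet multiplies the potential by at most $4/\Delta^2$, so $Z_J\le4/\Delta^2$.
- In outcome 4, $(1+\zeta)^{-J}Z_J\le1/(2n)\le n^{-\rho}/2$.

Let $\Gamma=2c/\varepsilon$ in cases (a) and (b), and $\Gamma=4/\Delta^2$ in case (c). By (5.3), one tree answers $q$ with probability at least $n^{-\rho}/(2\Gamma)$. So $O(\Gamma n^\rho)$ independent trees solve ANN.

In cases (a) and (b) the depth is at most $d$, and in case (c) it is at most $H$. Each level stores at most $n$ points.

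It remains to bound the work in case (c). Every Bet is fair: for either value of $q_i$, the multiplier of $M$ has mean 1. Hence every query, with or without a near neighbor, has expected budget $O(1)$ on each level. Its expected work is $O(H)$. Finally, each budget function is the rounded product of at most $H$ one-coordinate factors from a fixed set of size $d^{O(1)}$. ∎

## A Proof of Lemma 5.2

It suffices to prove each part for the smallest allowed $\rho$. This is clear for (a) and (b). For (c) it follows from Jensen's inequality, since $\pi_{00}+\pi_{11}\le1$.

**Part (a).** For a fixed law of $X$, both sides are affine in the conditional law of $Y$ given $X$. So we may assume that $Y$ is a function of $X$.

If $Y$ is the constant $b$, then $D=\delta=1-x_b$. The right side is $x_b$, and the left side is at least $x_b$. If $Y=1-X$, then $\delta=1$ and the right side is at most 0.

It remains to treat $Y=X$, and we may assume $0<x_1<1$. Here $\delta=0$ and $D=2x_0x_1$. Since $2^\rho-1=1/(2c-2)$, the claim is

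$$\sum_bx_b(s_b^{-\rho}-1)\ge4(2^\rho-1)x_0x_1.\tag{A.1}$$

The binary entropy, in nats, satisfies $\mathsf h(w)\ge4\ln2\cdot w(1-w)$ [Top01]. Indeed, with $u=1-2w$,

$$\mathsf h(w)=\ln2-\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\ge(1-u^2)\ln2.$$

Put $A_b=\sqrt{\ln(1/s_b)}$. Gibbs' inequality gives $wA_0^2+(1-w)A_1^2\ge\mathsf h(w)$ for every $w$. Taking $w=A_1/(A_0+A_1)$ yields $A_0+A_1\ge2\sqrt{\ln2}$.

The function $\psi(a)=\sqrt{e^{\rho a^2}-1}$ is increasing and convex on $[0,\infty)$. This is because it is the $\ell_2$ norm of the nonnegative increasing convex functions $\rho^{j/2}a^j/\sqrt{j!}$, $j\ge1$. Hence $\psi(A_0)+\psi(A_1)\ge2\sqrt{2^\rho-1}$. By Cauchy–Schwarz,

$$\sum_bx_b\psi(A_b)^2\ge x_0x_1\big(\psi(A_0)+\psi(A_1)\big)^2,$$

and (A.1) follows.

**Part (b).** Fix $w=x_1$. By (2.2), the condition $D=c\delta$ reads

$$(c-1+2w)\,\pi_{01}+(c-1+2(1-w))\,\pi_{10}=2w(1-w).$$

This is a segment in the quadrant $\pi_{01},\pi_{10}\ge0$. The function

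$$G_\rho=(w-\pi_{10})w^{-\rho}+(1-w-\pi_{01})(1-w)^{-\rho}$$

is affine on the segment. Its values at the endpoints are $F_c(\rho,w)$ and $F_c(\rho,1-w)$, and both are at least 1 by (1.2).

**Part (c).** Put $\sigma=1-1/c$ and $\alpha=1/(1-\rho)$. The choice $\rho=\rho_{\rm rand}(c)$ means precisely that $(1+\sigma)^\alpha=2$. By (2.1),

$$\pi_{bb}=x_by_b(1+z_b),\qquad\text{where }z_b=\frac{\sigma D}{2x_by_b}.$$

Define

$$\Phi=\sum_bx_by_b(1+z_b)^\alpha,\qquad m_b=\frac{x_b(1+z_b)^\alpha}\Phi.$$

Then $\sum_by_bm_b=1$. Since $1+\alpha\rho=\alpha$, we also have $\sum_b\pi_{bb}(m_b/x_b)^\rho=\Phi^{1-\rho}$. So we must show that $\Phi\ge1$.

Let

$$\varphi(z)=\frac{(1+z)^\alpha-1}z=\alpha\int_0^1(1+uz)^{\alpha-1}\,du.$$

Since $x_0y_0+x_1y_1=1-D$,

$$\Phi=1-D+\frac{\sigma D}2\big(\varphi(z_0)+\varphi(z_1)\big).$$

By AM–GM, $D^2=(x_0y_1+x_1y_0)^2\ge4x_0x_1y_0y_1$, which says that $z_0z_1\ge\sigma^2$. Hence $(1+uz_0)(1+uz_1)\ge(1+u\sigma)^2$ for all $u\ge0$. Applying AM–GM once more under the integral,

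$$\varphi(z_0)+\varphi(z_1)\ge2\varphi(\sigma)=2/\sigma.$$

Therefore $\Phi\ge1-D+D=1$. ∎

## B Proof of Proposition 2.4

Note that $F_c(\rho,w)$ is continuous and increasing in $\rho$. Let $\sigma=1-1/c$.

**The lower bound.** Take $\rho=\rho_{\rm rand}(c)=1-\log_2(1+\sigma)$. It is less than $1/c$, because $\log_2(1+\sigma)>\sigma$. We compute

$$F_c(\rho,1/2)=1,\qquad\frac{\partial F_c}{\partial w}(\rho,1/2)=\frac{2^\rho(1-c\rho)}{c^2}>0.$$

So $F_c(\rho,w)<1$ for $w$ slightly below $1/2$, and $\rho_{\rm adapt}(c)>\rho_{\rm rand}(c)$.

**The upper bound.** Take $\rho=1/c$. We first show that $F_c(\rho,w)>1$ for all $w\in(0,1)$. Put $L=\ln(1/w)$ and

$$I=\frac{1-w^\sigma}\sigma=\int_w^1z^{-\rho}\,dz=\int_0^Le^{\rho u}e^{-u}\,du.$$

The claim is equivalent to $(\sigma+2\rho w)I<(1-w)^\sigma$.

Suppose that $w\ge1/5$. Jensen's inequality in the first integral gives $I\le(1-w)^\sigma L^\rho$. Also, $\sigma+2\rho w=1+\rho(2w-1)\le e^{\rho(2w-1)}$. It thus suffices to have $e^{2w-1}\ln(1/w)<1$. This function is decreasing in $w$, and it is below $0.89$ at $w=1/5$.

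Suppose that $w<1/5$. Then $L\ge2(1-w)$. In the second integral, one factor increases and the other decreases. Chebyshev's integral inequality gives

$$I\le\frac{(1-w)(w^{-\rho}-1)}{\rho L}\le\frac{w^{-\rho}-1}{2\rho}.$$

Hence $(\sigma+2\rho w)I\le1-w^\sigma+w(w^{-\rho}-1)=1-w<(1-w)^\sigma$.

Now fix any $\rho_0\in(0,1/c)$. We have $F_c(\rho_0,w)\ge1+w^{1-\rho_0}-O(w)$ as $w\to0$, and $F_c(\rho_0,w)\ge1+\Omega((1-w)^{1-\rho_0})-O(1-w)$ as $w\to1$. So (1.2) holds near both endpoints for every $\rho\ge\rho_0$. On the remaining compact interval, it holds for some $\rho<1/c$ by continuity. Thus $\rho_{\rm adapt}(c)<1/c$.

**Dependence on $c$.** The inequality $F_c(\rho,w)\ge1$ can be rewritten as

$$(c-1+2w)\,w\,(w^{-\rho}-1)+(c-1)(1-w)\big((1-w)^{-\rho}-1\big)\ge2w(1-w).$$

Let $\lambda=(c-1)/(c'-1)\ge1$. Replacing $c$ by $c'$ divides each of the two coefficients by at most $\lambda$. Replacing $\rho$ by $\lambda\rho$ multiplies each factor $z^{-\rho}-1$ by at least $\lambda$, by convexity. The inequality is therefore preserved, and $\rho_{\rm adapt}(c')\le\lambda\,\rho_{\rm adapt}(c)$. ∎
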